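# Distributed Stochastic Gradient Descent over a Shared Channel: The Optimal Training Time and the Value of Event-Triggered Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed stochastic gradient descent (SGD) often runs over one channel shared by all workers, and event-triggered communication is a popular way to relieve that channel. However, analyses of particular protocols do not reveal how fast the best protocol is or how much triggering can save. In this paper, we determine the optimal time for finding an $\epsilon$-stationary point of a smooth non-convex objective, up to absolute constants, in high dimension and under isotropic Gaussian gradient noise. The converse allows arbitrary coding, local computation, staleness, and triggering rules. The medium access rule enters through a single parameter. With addressed packets, the best achievable time scales as $\epsilon^{-3}$, there is an explicit number of workers beyond which more do not help, and triggering gains at most a constant factor. If the server can sense whether any of the $K$ workers is transmitting, triggering shortens the bandwidth-limited training time by a factor of order $\sqrt{\log K}$, and no protocol gains more. The same formula covers every threshold receiver up to over-the-air majority voting. A protocol built from one-bit threshold events attains all of these bounds.

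**Index Terms**—Distributed optimization, stochastic gradient descent, event-triggered communication, multiple access, non-convex optimization, lower bounds.

## I. Introduction

Large models are trained by many workers that report to a central server. When the workers share a bus or a radio channel, each additional worker brings computation but no bandwidth. Common ways to shorten training include asynchronous updates [2], [3], quantization [4], [5], and event-triggered communication, in which a worker transmits only when a local condition is met [6]–[8].

Yu, Chen, and Poor [1] studied such systems through stochastic delay differential equations driven by isotropic Gaussian noise. For quadratic objectives and a given learning rate, they derived optimal worker numbers for asynchronous and event-triggered SGD under a total bandwidth limit. They also observed that finely quantizing noisy gradients wastes bandwidth, and they named non-convex objectives and protocol design as future directions. Behind their analysis lies a question that does not refer to any particular algorithm: *how fast can a given shared channel train a model, and how many workers can it put to use?*

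For one worker, the $\epsilon^{-4}$ complexity of SGD [9] is optimal by the chain constructions of [10], [11]. Parallel versions with unrestricted messages are given in [12], [13]. Lower bounds with limited communication appear in [14], [15], for restricted algorithms and compressors. The closest of these is Shadowheart SGD [15], which treats separate links and already contains a square-root term like the one in our packet bound. These arguments do not cover event-triggered access. In the standard hard instance, the next useful direction appears in a rare gradient that its owner can recognize, so only that worker needs to transmit.

Bounds for arbitrary messages are known for distributed estimation [16]–[18] and for convex optimization in which each gradient is compressed separately [19]. Over-the-air estimation is known to outperform digital schemes [20]. We build on the Fisher information method of [18]. The additional difficulty is to force the workers to solve a long sequence of estimation problems, although they choose their own queries and may exploit weak estimates by taking long steps.

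The contributions of this paper are as follows.

- We prove a lower bound on the training time of every protocol. It applies to any deterministic access rule, through a parameter that we call the *resolution*.
- We give a protocol that matches this bound for packet access and for every threshold receiver.
- We determine the value of event triggering. It gains a constant factor with addressed packets and a factor of order $\sqrt{\log K}$ with carrier sensing.
- We derive the useful number of workers. With packets, it grows as the square root of the bandwidth.

Section II presents the system model. Section III states the main theorem and proves the converse. Section IV presents the protocol and the optimal worker numbers, and Section V concludes.

## II. System Model

**TABLE I. Main notation.**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $K$ | Number of workers | $N$ | Dimension |
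| $h$ | Time to compute one gradient | $R$ | Channel uses per second |
| $c=N/R$ | Time for one channel use per coordinate | $\Gamma$ | Resolution of the access rule |
| $M=L\Delta/\epsilon^2$ | Noise-free iteration count | $S=\sigma^2/\epsilon^2$ | Noise-to-target ratio |

Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### A. Distributed Optimization over a Shared Channel

*Assumption 1:* The objective $f:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

*Assumption 2:* An idle worker may query any point $x$. It is then busy for $h$ seconds, after which it receives $\nabla f(x)+w$. The noise $w\sim\mathcal N(0,\sigma^2I/N)$ is independent across queries.

The server opens non-overlapping slots on the channel. A slot of integer length $\ell\ge1$ lasts $\ell/R$ seconds. At its start, each worker chooses an input. At its end, everyone learns the *outcome*, which is a function of the inputs with at most $2^\ell$ values. The server chooses the timing and type of each slot from the earlier outcomes. Since the server has no other observations, this model includes a free and unlimited downlink.

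A *protocol* is any collection of measurable rules for choosing slots, queries, and inputs from the information available at each node. The rules may use all problem parameters and private or common randomness. Simultaneous events are processed in a fixed order. At a prescribed deadline, Worker 1 outputs a point $\hat x$.

**Definition 1.** The *optimal training time* $T^*$ is the infimum of the deadlines for which some protocol achieves $\Pr\{\|\nabla f(\hat x)\|\le\epsilon\}\ge3/4$ for every $f$ satisfying Assumption 1.

### B. Packet Access and Threshold Access

**Definition 2.** An access rule has *resolution* $\Gamma\ge1$ if, for each slot of length $\ell$, the input profiles can be partitioned into at most $e^{\Gamma\ell}$ product sets $\mathcal X_1\times\dots\times\mathcal X_K$, on each of which the outcome is constant. We call these sets *cells*.

Under **packet access**, the server either polls a named worker for $\ell$ bits or lets the workers contend. In the latter case, each worker may offer an $\ell$-bit word that includes its index. The lexicographically first word is delivered, and one word is reserved for an idle slot. Time stamps or priorities in the leading bits implement a queue, and any triggering condition may decide who offers a word. Each outcome corresponds to a product set, so $\Gamma=1$.

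Under **threshold access of order $r$**, where $1\le r\le K/2$, all slots have length one. Each worker sends a pulse or stays silent, and the outcome indicates whether at least $r$ pulses were sent. Order one is carrier sensing, and order $\lfloor K/2\rfloor$ is over-the-air majority voting. Classify the input profiles by the first $r$ senders in index order, or by the full set of senders if there are fewer. These classes are product sets, and their number is $\sum_{j\le r}\binom Kj\le(eK/r)^r$. We therefore take
$$\Gamma=r\log(eK/r).\tag{1}$$

### C. Key Mathematical Tools

**Lemma 1.** Let $u$ be uniform on the unit sphere of a subspace $\mathcal E$ of dimension $n\ge2$.

(a) For a unit vector $v$ and $\delta>0$, we have $\Pr\{\langle u,v\rangle\ge\delta\}\le e^{-n\delta^2/2}$. The sphere has a $\delta$-net of at most $(1+2/\delta)^n$ points.

(b) For smooth $p$ and $v\in\mathcal E$,
$$(n-1)\,\mathbb E[p(u)\langle u,v\rangle]=\mathbb E\langle\nabla p(u),\,v-\langle u,v\rangle u\rangle .$$

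(c) If a random vector $X$ satisfies $\mathbb Ee^{\langle a,X\rangle}\le e^{\nu\|a\|^2/2}$ for all $a$, then every event $\mathcal A$ of positive probability satisfies $\|\mathbb E[X\mid\mathcal A]\|^2\le2\nu\log(1/\Pr\mathcal A)$.

*Proof:* Part (a) is standard [24], [25]. Part (b) is the divergence theorem on the sphere, since the field $v-\langle u,v\rangle u$ has divergence $-(n-1)\langle u,v\rangle$. For (c), Jensen's inequality gives $\langle a,\mathbb E[X\mid\mathcal A]\rangle\le\nu\|a\|^2/2+\log(1/\Pr\mathcal A)$, and we optimize over $a$. $\square$

## III. A Unified Framework for the Training Time of Distributed SGD

In this section, we state the main result. We then construct an objective that hides a sequence of directions and bound the time needed to find each of them.

### A. The Optimal Training Time

Define
$$t^*=\min\left\{hS,\;\;h+c+\frac{hS}{K}+\sqrt{\frac{hcS}{\Gamma}}\right\}.\tag{2}$$

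**Theorem 1.** There is an absolute constant $C$ such that the following hold whenever $M\ge C$ and $S\ge1$.

(a) For every access rule of resolution $\Gamma$, if $N\ge CM(K+\log(MS))$, then $T^*\ge Mt^*/C$.

(b) For packet access, $T^*\le CMt^*$ with $\Gamma=1$. For threshold access of any order, the same bound holds with $\Gamma$ given by (1), provided that $N\ge K^2$.

Thus, in high dimension, $T^*\asymp Mt^*$ for all of these access rules.

*Remark:* The first entry of (2) corresponds to one worker training alone. The square-root term couples computation and communication. In time $t$, a worker obtains $t/h$ gradients, and the channel conveys the equivalent of $\Gamma t/c$ local averages. The product of these numbers must reach $S$.

### B. A Hard Objective Function

Fix a smooth non-increasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\psi(y)=2\chi(y-3)$. Fix two further smooth functions.

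- The function $\phi\ge0$ is supported in $[-3,4]$, with $\phi'\ge0$ on $(-\infty,-1]$ and $\phi'=3$ on $[-1,2]$.
- The function $W$ is non-decreasing, zero on $(-\infty,1]$, and constant on $[6,\infty)$, with $W'\ge6+\max|\phi'|$ on $[2,5]$.

These choices give$$W'(y)+\phi'(y)-y\ge1\qquad\text{for all }y\le5.\tag{3}$$

Let $u_1,\dots,u_Q$ be orthonormal. Write $z_j=\langle u_j,x\rangle$ and $q(y)=2yW'(y)-W'(y)^2$. For $0\le s\le Q$, define
$$A_s=\sum_{j\le s}W(z_j),\qquad V_s=\|x\|^2-\sum_{j\le s}q(z_j),\qquad G_s=\sum_{j\le s}\phi(z_j)\,\chi\Big(\sum_{i<j}\psi(z_i)^2\Big),$$
$$f_s(x)=\frac{\|x\|^2}{2}-\chi\Big(\frac{\|x\|^2}{\Lambda^2Q}\Big)\Big[A_s+\chi\Big(\frac{V_s}{\Lambda^2}\Big)G_s\Big].\tag{4}$$
The constant $\Lambda$ is fixed in Lemma 2. Note that $V_s=\|x-\nabla A_s\|^2$.

As in [10], progress along one direction reveals the next, here through $G_s$. The new element is the gate $\chi(V_s/\Lambda^2)$. A long step along a weak estimate of $u_s$ has a large error component, which closes the gate and keeps $u_{s+1}$ hidden.

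Let $P_s$ be the projection onto the orthogonal complement of $u_1,\dots,u_{s-1}$. Put $\gamma=1/\Lambda$ and $\mathcal B=\{x:\|x\|^2\le2\Lambda^2Q\}$. We say that $x$ *hits* $u_s$ if $z_s\ge\gamma\|P_sx\|>0$.

**Lemma 2.** There are absolute constants $\Lambda\ge2$ and $C_1\ge1$ with the following properties.

(a) $\|\nabla^2f_Q\|\le C_1$ and $f_Q(0)-\inf f_Q\le C_1Q$.

(b) If $\|\nabla f_Q(x)\|<1$, then $x\in\mathcal B$ and $z_Q\ge1$.

(c) Let $1\le s<Q$. If $x\notin\mathcal B$, or if $x$ does not hit $u_s$ and $z_j<1$ for all $j>s$, then $\nabla f_Q(x)=\nabla f_s(x)$.

(d) $\|\nabla f_s-\nabla f_{s-1}\|\le C_1$.

(e) For every $w$, the gradient of $\langle\nabla f_s(x),w\rangle$ with respect to $u_s$ equals $\alpha w+\langle b,w\rangle x$. Here $\alpha$ and $b$ depend only on $x,u_1,\dots,u_s$, and they satisfy $|\alpha|\le C_1$ and $\|b\|\|x\|\le C_1\sqrt Q$.

*Proof:* See Appendix A. $\square$

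Set $Q=\lfloor M/(4C_1^2)\rfloor$. By Lemma 2(a), the function
$$f(x)=\frac{4C_1\epsilon^2}{L}\,f_Q\Big(\frac{Lx}{2C_1\epsilon}\Big)$$
satisfies Assumption 1, and its gradient is $2\epsilon\nabla f_Q$ at the rescaled point. After rescaling, a successful protocol must therefore find a point with $\|\nabla f_Q\|\le1/2$, under noise of variance
$$\varsigma^2=S/(4N)$$
per coordinate. We use these units throughout the converse.

### C. The Time to Find One Direction

Fix a deterministic protocol, and draw each $u_s$ uniformly from the unit sphere orthogonal to its predecessors. We count the final output as a query that is never answered.

The *staged run* keeps a counter $s$, initially $1$. When a query $x$ is made, the counter is increased as long as $s<Q$ and $x$ hits $u_s$. The answer, delivered $h$ seconds later, is $\nabla f_s(x)$ plus noise, for the value of $s$ just obtained. Stage $s$ is the period during which the counter equals $s$. Nothing before that stage depends on $u_s$.

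**Proposition 1.** There are absolute constants $\theta\in(0,1/8]$ and $C$ with the following property. Let $t_0=\theta t^*$, and suppose that $N\ge C(KQ+\log S)$. Then, for each $s<Q$, the probability that stage $s$ begins and then ends within $t_0$ seconds is at most $1/20$.

*Proof:* See Appendix B. $\square$

### D. The Converse

*Proof of Theorem 1(a):* Consider a deadline of at most $(Q-1)t_0/2$. If the counter reaches $Q$ by then, at least half of the first $Q-1$ stages last no more than $t_0$. By Proposition 1 and Markov's inequality, this has probability at most $1/10$.

Call it an *accident* if, for some $j$, a query $x\in\mathcal B$ made while the counter is below $j$ has $z_j\ge1$. Such a query is determined by $u_1,\dots,u_{j-1}$ and the noise. Given these, $u_j$ is uniform on the sphere of a subspace of dimension at least $N/2$. Since $t_0\le hS$, there are at most $3KQS$ queries. Lemma 1(a) and the condition on $N$ give
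$$\Pr\{\text{accident}\}\le3KQ^2S\exp\Big(-\frac{N}{8\Lambda^2Q}\Big)\le\frac1{10}.$$

Suppose that there is no accident and the counter stays below $Q$. By Lemma 2(c) and induction over the queries, the staged run coincides with the true run on $f_Q$ under the same noise. By Lemma 2(b), its output has gradient norm at least $1$.

Hence the success probability, averaged over $u_1,\dots,u_Q$, is at most $1/5$. Conditioning on the random seeds extends this bound to randomized protocols. Every protocol therefore succeeds with probability at most $1/5$ on some fixed objective. Finally, $(Q-1)t_0/2\ge Mt^*/C$ when $M\ge C$. $\square$

*Remark:* For $K=1$, Theorem 1 shows that order $L\Delta\sigma^2/\epsilon^4$ queries are necessary even under additive isotropic Gaussian noise. The bound in [11] uses noise tailored to the objective.

## IV. Protocol Design and Parameter Optimization

In this section, we present a protocol that attains (2) and then derive the optimal worker numbers.

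### A. An Optimal Event-Triggered Protocol

The maximum of $K$ unit-variance Gaussian observations moves one-for-one with their common mean, but its variance is only of order $1/\log K$. One carrier-sensing slot compares this maximum with a threshold. Related uses of extremes occur in multiuser diversity [21] and correlation estimation [22]. For polling and majority voting, the protocol below is a randomly projected form of signSGD [5], [23].

Under threshold access, all workers form one group of size $g=K$. Under packet access, there are $K$ groups of size $g=1$, and we set $r=1$. Let $\lambda$ be the median of the $r$th largest of $g$ independent standard Gaussian variables, and let $D$ be the maximum of its density. Given integers $m,B\ge1$ and a step size $\eta$, one iteration at $x$ proceeds as follows.

1. Worker $i$ sums $m$ stochastic gradients at $x$ and multiplies the sum by $\sqrt{N/m}/\sigma$, obtaining $y_i$.
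2. The server opens $B$ slots of length one and assigns them to the groups cyclically. Slot $j$ has an independent uniform unit vector $a_j$, drawn from common randomness.
3. In slot $j$, each worker of the assigned group signals if $\langle a_j,y_i\rangle>\lambda$. The outcome $O_j$ is $1$ if at least $r$ workers signal, and $0$ otherwise.
4. Everyone replaces $x$ by $x-\eta\hat v$, where
$$\hat v=\frac{\sqrt N}{B}\sum_{j=1}^B\Big(O_j-\frac12\Big)a_j.$$

**Lemma 3.** It holds that $\Gamma/32\le D^2\le K/4$. Put $\rho=D\sqrt m\,\|\nabla f(x)\|/\sigma$. Then $\mathbb E\hat v$ is a non-negative multiple of $\nabla f(x)$, and its norm $\kappa$ satisfies
$$\tfrac18\min\{\rho,1\}\le\kappa\le\min\{\rho,1\}.\tag{5}$$
Moreover,
$$\mathbb E\|\hat v\|^2\le\kappa^2+\frac{N}{4B}+\frac{D^2}{K}+\frac{g}{K\sqrt N}.\tag{6}$$

*Proof:* See Appendix C. $\square$

*Proof of Theorem 1(b):* A single worker running SGD obtains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2/4$ from $CMS$ queries [9]. By Markov's inequality, this attains the first entry of (2).

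For the second entry, choose
$$m=\left\lceil\max\Big\{\frac SK,\sqrt{\frac{cS}{h\Gamma}}\Big\}\right\rceil,\quad \beta=\min\Big\{D\sqrt{\frac mS},1\Big\},\quad B=\Big\lceil\frac N{\beta^2}\Big\rceil,\quad \eta=\frac{\eta_0\epsilon}{L\beta},$$
with $\eta_0=1/2240$. Lemma 3 and $m\ge S/K$ give $D^2/K\le\beta^2$. Since $N\ge g^2$ and $D^2\ge1/32$, the last term of (6) is at most $32\beta^2$. Hence
$$\mathbb E\|\hat v\|^2\le\kappa^2+34\beta^2.$$

Write $y=\|\nabla f(x)\|/\epsilon$ and $k=\kappa/\beta$. By (5), we have $k\le\max\{y,1\}$, so that $k^2\le ky+1$. Also, $k\ge1/8$ whenever $y>1$. Smoothness now yields
$$
\begin{aligned}
f(x)-\mathbb Ef(x-\eta\hat v)&\ge\frac{\epsilon^2}{L}\Big[\eta_0ky-\frac{\eta_0^2}{2}(k^2+34)\Big]\\
&\ge\frac{\eta_0\epsilon^2}{2L}\big[ky-35\eta_0\big]\ge\frac{\eta_0\epsilon^2}{16L}\Big[\mathbf 1\{y>1\}-\frac18\Big].
\end{aligned}
$$

Run $J=\lceil128M/\eta_0\rceil$ iterations from $x_0=0$, and output one of $x_0,\dots,x_{J-1}$ uniformly at random. Summing the last inequality shows that the failure probability is at most $1/8+16M/(\eta_0J)\le1/4$. Each iteration takes time
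$$mh+\frac BR\le mh+2c+\frac{64cS}{\Gamma m}\le C\Big(h+c+\frac{hS}K+\sqrt{\frac{hcS}\Gamma}\Big).\qquad\square$$

### B. Optimal Worker Numbers Through a Bandwidth-Constrained Channel

Define the *speedup* over one worker as $MhS/T^*$, and let
$$K^*=\sqrt{\frac{hS}{c}}=\frac\sigma\epsilon\sqrt{\frac{hR}{N}}.$$
We consider the range $1\le K^*\le S$, which holds for any fixed $h$ and $c$ once $\epsilon$ is small.

**Corollary 1.** In this range, and under the conditions of both parts of Theorem 1, the optimal speedup is given by Table II up to absolute constants.

**TABLE II. Optimal speedup.**

| Access rule | Speedup |
|---|---|
| Packets, with or without triggering | $\min\{K,\ K^*\}$ |
| Carrier sensing | $\min\{K,\ K^*\sqrt{\log K},\ (K^*)^2,\ S\}$ |
| Threshold of order $r$ | $\min\{K,\ K^*\sqrt{r\log(eK/r)},\ (K^*)^2,\ S\}$ |
| Majority voting | $\min\{K,\ (K^*)^2,\ S\}$ |

*Proof:* Dividing $hS$ by the four summands in (2) gives $S$, $(K^*)^2$, $K$, and $K^*\sqrt\Gamma$. All four are at least one, so the speedup is of the order of their minimum. For majority voting, $\Gamma\asymp K$ and $K^*\sqrt K\ge\min\{K,(K^*)^2\}$. $\square$

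In particular, with packets and $K\ge K^*$,
$$T^*\asymp\frac{L\Delta\,\sigma}{\epsilon^3}\sqrt{\frac{hN}{R}}.\tag{7}$$

*Remark:* Equation (7) shows that the existence of a finite useful worker number, found in [1] for specific algorithms, is a property of the packet channel. No local updates, stale gradients, compression, or triggering rule can improve (7) by more than a constant factor. With $K\asymp K^*$, our protocol sends a constant number of bits per coordinate, per worker, and per iteration. This supports the observation on coarse quantization in [1].

*Remark:* Under carrier sensing, workers beyond $K^*$ keep helping. For example, if $h=c$ and $K\asymp S$, the optimal speedups with packets, carrier sensing, and majority voting are of orders $\sqrt S$, $\sqrt{S\log S}$, and $S$.

## V. Conclusion

We have determined the optimal training time of distributed non-convex SGD over a shared channel, among all protocols, for packet access and for every threshold receiver. With packets, the speedup saturates at a level proportional to the square root of the bandwidth. Carrier sensing multiplies the effective bandwidth in the square-root term by order $\log K$, and a threshold of order $r$ multiplies it by order $r\log(eK/r)$.

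The result concerns identical workers, and its constants have not been optimized. The converse requires the dimension to exceed a multiple of $KM$, so systems with more workers than parameters remain open. The protocol uses isotropic Gaussian noise of known variance. Whether the gain of carrier sensing persists under arbitrary noise of bounded variance is also open.

## Appendix A: Proof of Lemma 2

Until $\Lambda$ is fixed, all constants are independent of $\Lambda\ge1$. Call a function *tame* if its value, gradient, and Hessian are bounded by an absolute constant, the last in operator norm. Products of tame functions are tame.

If $V\ge0$ satisfies $\|\nabla V\|\le C\sqrt V$ and $\|\nabla^2V\|\le C$, then $\chi(V)$ and $\chi'(V)$ are tame, because $\chi$ vanishes on $[2,\infty)$. By orthonormality, this applies to $d_j=\sum_{i<j}\psi(z_i)^2$. It also applies to $V_s/\Lambda^2$, since
$$\nabla V_s=2(I-\nabla^2A_s)(x-\nabla A_s),\qquad\nabla^2V_s=2I-\sum_{j\le s}q''(z_j)u_ju_j^T.$$

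Each summand of $G_s$ is therefore tame. The $j$th summand is supported in $\{z_j\le4\}$, where $\psi(z_j)^2=4$. All later summands are supported in $\{\psi(z_j)^2\le2\}$. The supports are thus disjoint, so $G_s$ and $H_s=\chi(V_s/\Lambda^2)G_s$ are tame.

Let $\omega=\chi(\|x\|^2/(\Lambda^2Q))$. Its gradient and Hessian are bounded by $C/\sqrt Q$ and $C/Q$. The value, gradient, and Hessian of $A_s$ are bounded by $CQ$, $C\sqrt Q$, and $C$. Hence, for $E_s=\omega(A_s+H_s)$ and some absolute constant $C_0$,
$$0\le E_s\le C_0Q,\quad\|\nabla E_s\|\le C_0\sqrt Q,\quad\|\nabla^2E_s\|\le C_0,\quad\|\nabla H_s\|\le C_0.$$
Fix $\Lambda=C_0+2$. Since $f_s=\|x\|^2/2-E_s$, part (a) follows.

*Part (b).* If $\|x\|\ge\Lambda\sqrt Q$, then $\|\nabla f_Q\|\ge2$. Otherwise $\omega=1$ near $x$, so $\nabla f_Q=x-\nabla A_Q-\nabla H_Q$. If $V_Q\ge\Lambda^2$, this again has norm at least $2$.

In the remaining case, $H_Q=G_Q$ near $x$. Suppose that $z_Q<1$, and let $j$ be the first index with $z_j<5$. Then $d_j=0$. The summands of $G_Q$ before the $j$th do not involve $z_j$. Those after it are non-decreasing in $z_j$, because $\phi\ge0$ and both $\chi$ and $\psi^2$ are non-increasing. By (3),
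$$-\langle\nabla f_Q,u_j\rangle\ge W'(z_j)+\phi'(z_j)-z_j\ge1.$$

*Part (c).* Outside $\mathcal B$, both functions equal $\|x\|^2/2$. Otherwise $z_j<1$ for all $j>s$. Near $x$ we then have $A_Q=A_s$ and $V_Q=V_s$, and the summands of $G_Q$ beyond index $s+1$ vanish. If $z_s<4$, summand $s+1$ vanishes near $x$ as well. If $z_s\ge4$, then, since $x$ does not hit $u_s$,
$$V_s\ge\|P_sx\|^2-z_s^2>16(\Lambda^2-1)>2\Lambda^2.$$
In this case $H_Q=H_s=0$ near $x$.

*Part (d).* The function $f_{s-1}-f_s=\omega\,(W(z_s)+H_s-H_{s-1})$ is tame.

*Part (e).* Formula (4) is smooth in $u_s\in\mathbb R^N$ and involves it only through $z_s$. Thus $\nabla_{u_s}f_s=\alpha(x)x$, where
$$\alpha=-\omega\Big[W'(z_s)+\chi(V_s/\Lambda^2)\phi'(z_s)\chi(d_s)-\Lambda^{-2}\chi'(V_s/\Lambda^2)q'(z_s)G_s\Big].$$
At an orthonormal family, $\alpha$ is tame and vanishes outside $\mathcal B$. Differentiating $\alpha(x)x$ in the direction $w$ gives the claim with $b=\nabla\alpha$. $\square$

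## Appendix B: Proof of Proposition 1

Condition on $u_1,\dots,u_{s-1}$ and on the whole history up to the start of stage $s$. This history includes the query that starts the stage, pending answers to earlier queries, and the inputs of any slot already open. The vector $u=u_s$ is then uniform on the sphere of a subspace $\mathcal E$ of dimension $n\ge N/2$, and the unused noise vectors are independent.

Continue the run for $t_0$ seconds, answering from $\nabla f_s$ even after a hit. It suffices to bound the probability that some query in this window hits $u$. Each worker makes at most $m+2$ queries and receives at most $m$ new answers, where
$$m=\lfloor t_0/h\rfloor\le\theta S.$$

The slots that open and close within the window have total length at most $Rt_0=Nt_0/c$. Each slot is determined by the earlier outcomes. By induction on the remaining length, there are at most $2^{Rt_0}$ possible sequences of outcomes and at most $e^{\Gamma Rt_0}$ possible sequences of cells.

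One of the four summands in (2) is at least $t^*/4$. If it is $c$, then
$$Rt_0\le4\theta N.\tag{8}$$
If it is $h$, then $m=0$. If it is $hS/K$, then $mK\le4\theta S$. If it is the square root, then $m\Gamma t_0/c\le16\theta^2S$. Each of these last three cases gives
$$m\min\{K,\,1+\Gamma t_0/c\}\le5\theta S.\tag{9}$$

### Case 1: Condition (8) holds

Fix a worker and a sequence of outcomes, and run that worker alone with these outcomes prescribed. If its answers came from $\nabla f_{s-1}$, its queries would be independent of $u$. By Lemma 1(a), a hit would then have probability at most $(m+2)e^{-N\gamma^2/4}$.

By Lemma 2(d), using $\nabla f_s$ instead shifts the conditional mean of each answer by at most $C_1$. The resulting likelihood ratio has second moment at most $e^{mC_1^2/\varsigma^2}\le e^{4C_1^2\theta N}$. The Cauchy–Schwarz inequality and a union bound over workers and outcome sequences give
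$$\Pr\{\text{hit}\}\le K\,2^{4\theta N}\sqrt{m+2}\;e^{2C_1^2\theta N-N\gamma^2/8}.$$
This is at most $1/20$ when $\theta$ is small and $N\ge C(K+\log S)$.

### Case 2: Condition (9) holds

*Step 1: From a hit to a public estimate.* Fix a $\gamma/4$-net of the sphere of $\mathcal E$ with at most $e^{CN}$ points. For each of its queries $x$ with $P_sx\ne0$, a worker rounds $P_sx/\|P_sx\|$ to the net. Call the results *candidates*.

After the window, reveal $Y=u+w_0$, where $w_0\sim\mathcal N(0,I/(\theta N))$ is independent of everything else. A candidate $v'$ *passes* if $\langle Y,v'\rangle\ge\gamma/2$. Announce the first worker that holds a passing candidate, together with its first such candidate $v$. If there is none, put $v=0$.

Except with probability $\delta=2K(m+2)e^{-\theta N\gamma^2/32}$, all candidates satisfy $|\langle w_0,v'\rangle|\le\gamma/4$. On that event, a hit produces a passing candidate, and every passing candidate has $\langle u,v'\rangle\ge\gamma/4$. Therefore
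$$\mathbb E\langle u,v\rangle\ge\frac\gamma4\Pr\{\text{hit}\}-2\delta.\tag{10}$$

*Step 2: Product structure.* Pad each worker's answers with unused pure-noise answers, so that it has exactly $m$. Let $w_i=(w_{i1},\dots,w_{im})$ be its noise vectors. Let $\Pi$ consist of the sequence of cells and the final announcement.

Fix $u$, $Y$, and a value $\pi$ of $\Pi$. When the outcomes are prescribed by $\pi$, the behavior of Worker $i$ depends only on $w_i$. Each cell is a product set, and the announcement also imposes a separate condition on each worker. By induction over the slots,
$$\{\Pi=\pi\}=\bigcap_i\mathcal A_i(\pi),$$
where the event $\mathcal A_i(\pi)$ depends only on $w_i$.

It follows that $w_1,\dots,w_K$ are conditionally independent given $(u,Y,\Pi)$. Let $p_i(\pi)=\Pr\{\mathcal A_i(\pi)\mid u,Y\}$ and $I_i=\mathbb E\log(1/p_i(\Pi))$. The sum of the $I_i$ is the conditional entropy of $\Pi$ given $(u,Y)$. Counting the values of $\Pi$ gives
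$$\sum_iI_i\le\Gamma Rt_0+CN.\tag{11}$$

*Step 3: Integration by parts.* Regard the answers and $Y$ as the data. The queries $x_{ij}$ and the estimate $v$ are functions of the data alone. Given $u$, the density of the data is a product of Gaussian conditional densities. By Lemma 2(e), the gradient of its logarithm with respect to $u$ is
$$\theta Nw_0+\sum_iZ_i,\qquad Z_i=\varsigma^{-2}(X_i+X_i'),$$
where
$$X_i=\sum_j\alpha_{ij}w_{ij},\qquad X_i'=\sum_j\langle b_{ij},w_{ij}\rangle x_{ij}.$$
Padded answers contribute zero.

Apply Lemma 1(b) to this density at each fixed value of the data, and then integrate over the data. We obtain
$$(n-1)\,\mathbb E\langle u,v\rangle=\mathbb E\Big\langle\theta Nw_0+\sum_iZ_i,\;v-\langle u,v\rangle u\Big\rangle.$$
Let a bar denote conditional expectation given $(u,Y,\Pi)$. The vector $v-\langle u,v\rangle u$ is a function of $(u,\Pi)$ and has norm at most one. Hence
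$$(n-1)\,\mathbb E\langle u,v\rangle\le\sqrt\theta\,N+\Big(\mathbb E\Big\|\sum_i\bar Z_i\Big\|^2\Big)^{1/2}.\tag{12}$$

*Step 4: The contribution of each worker.* Order the answers by delivery time, with padded answers last. Given $u$, the terms of the $Z_i$ are martingale differences, so $\mathbb E\langle Z_i,Z_l\rangle=0$ for $i\ne l$. Conditional independence then gives
$$\mathbb E\langle\bar Z_i,\bar Z_l\rangle=\mathbb E\langle Z_i,Z_l\rangle=0.\tag{13}$$
The martingale property and Lemma 2(e) also give
$$\mathbb E\|X_i\|^2\le Cm\varsigma^2N,\qquad\mathbb E\|X_i'\|^2\le Cm\varsigma^2Q.\tag{14}$$

Next, fix $u,Y,\pi$, and let $X_i^\pi$ be the value of $X_i$ when Worker $i$ runs with the outcomes prescribed by $\pi$. It is a sum of $m$ Gaussian vectors with predictable coefficients bounded by $C_1$. Thus Lemma 1(c) applies with $\nu=C_1^2m\varsigma^2$. On $\{\Pi=\pi\}$, the product structure shows that $\bar X_i$ is the mean of $X_i^\pi$ conditioned on $\mathcal A_i(\pi)$. Consequently,
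$$\mathbb E\|\bar X_i\|^2\le Cm\varsigma^2I_i.\tag{15}$$

Conditional expectation does not increase second moments. Combining (13)–(15), and then using (11), $KQ\le N$, and (9), we find
$$
\begin{aligned}
\mathbb E\Big\|\sum_i\bar Z_i\Big\|^2&\le\frac{CmN}{S}\sum_i\big(\min\{I_i,N\}+Q\big)\\
&\le\frac{CmN^2}{S}\min\Big\{K,\,1+\frac{\Gamma t_0}{c}\Big\}\le C\theta N^2.
\end{aligned}
$$
None of these constants depends on $\theta$. By (10) and (12),
$$\Pr\{\text{hit}\}\le C(\sqrt\theta+\delta).$$
Choose $\theta$ small, and then take $N\ge C(KQ+\log S)$ with a sufficiently large constant. The right-hand side is then at most $1/20$. $\square$

## Appendix C: Proof of Lemma 3

*The order statistic.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\bar\Phi=1-\Phi$. The $r$th largest of $g$ standard Gaussian variables, denoted by $\Xi$, has the log-concave density
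$$p(t)=r\binom gr\bar\Phi(t)^{r-1}\Phi(t)^{g-r}\varphi(t).$$
For $g=1$, we have $D^2=1/(2\pi)\ge1/32$.

For $g=K$, choose $t\ge0$ with $\bar\Phi(t)=r/K$, and let $H=\varphi/\bar\Phi$. A binomial variable with integer mean $r$ equals $r$ with probability at least $1/\sqrt{8r}$ [26, Lemma 17.5.1]. Hence $p(t)\ge H(t)\sqrt{r/8}$. The Gaussian hazard rate $H$ is increasing, and $H(t)\ge\max\{t,\sqrt{2/\pi}\}$. Thus
$$\log\frac K{2r}=\int_0^tH\le H(t)^2,\qquad\text{and so}\qquad\log\frac{eK}r\le4H(t)^2.$$
This proves $D^2\ge\Gamma/32$.

Put $F(s)=\Pr\{\Xi+s>\lambda\}-1/2$. By log-concavity, $p$ is a concave function of the quantile level, so $p\ge D/4$ between the quartiles. Therefore $F(s)$ has the sign of $s$, and
$$\tfrac14\min\{D|s|,1\}\le|F(s)|\le\min\{D|s|,\tfrac12\}.\tag{16}$$

*The mean.* We have $y_i=\mu+\xi_i$, where $\mu=\sqrt{mN}\,\nabla f(x)/\sigma$ and the $\xi_i$ are independent standard Gaussian vectors. Hence $\mathbb E[O_j-1/2\mid a_j]=F(s_j)$ with $s_j=\langle a_j,\mu\rangle$. By rotational symmetry, $\mathbb E\hat v$ points along $\mu$ and has norm
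$$\kappa=\mathbb E\big[\zeta F(\zeta\rho/D)\big],$$
where $\zeta$ is $\sqrt N$ times one coordinate of a uniform unit vector.

We have $\mathbb E\zeta^2=1$, $\mathbb E\zeta^4\le3$, and $\min\{\zeta^2,|\zeta|\}\ge\zeta^2-\zeta^4/6$. Thus $\mathbb E\min\{\zeta^2,|\zeta|\}\ge1/2$, and (5) follows from (16).

*The second moment.* Given $a_j$, the outcome $O_j$ is a symmetric function of the $g$ standard Gaussian variables $\langle a_j,\xi_i\rangle$ of its group. Differentiating under a common shift of these variables shows that each of its $g$ Hermite coefficients of degree one equals $F'(s_j)/g$. This computation holds for every shift. Bessel's inequality therefore gives $D^2\le g/4\le K/4$.

Now let $j\ne l$ and $\varrho=\langle a_j,a_l\rangle$. Given the directions, outcomes from different groups are independent. Within one group, the two vectors of Gaussian variables are $\varrho$-correlated, so Hermite components of degree $d$ contribute with the factor $\varrho^d$. Both outcomes have variance at most $1/4$, and hence
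$$|\operatorname{Cov}(O_j,O_l\mid a_j,a_l)|\le\frac{D^2}{g}|\varrho|+\frac{\varrho^2}{4}.$$
Since $\mathbb E\varrho^2=1/N$ and $\mathbb E|\varrho|^3\le(3/N^2)^{3/4}$, it follows that
$$\mathbb E\big[\varrho\operatorname{Cov}(O_j,O_l\mid a_j,a_l)\big]\le\frac{D^2}{gN}+N^{-3/2}.$$

At most $B^2g/K$ ordered pairs of distinct slots belong to the same group. For every pair of distinct slots, $\mathbb E[\varrho F(s_j)F(s_l)]=\kappa^2/N$. Finally, the diagonal terms contribute $N/(4B)$ to $\mathbb E\|\hat v\|^2$. Adding these contributions gives (6). $\square$
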